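\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper]{geometry}
\theoremstyle{plain}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\tg}{\tilde g}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\begin{center}
\large\textbf{The (logarithmic) least squares optimality of a weighted
arithmetic (geometric) mean of weight vectors calculated from spanning trees
of small mean diameter for well-connected incomplete pairwise comparison matrices}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The logarithmic least squares weight vector of a complete pairwise comparison
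matrix is the geometric mean of the weight vectors of $n$ spanning trees of
diameter at most two. For incomplete matrices, the known general formula uses
all spanning trees, and these typically have diameter of order $\sqrt n$ even if
the graph of comparisons is an expander. It is proved in this paper that an
exact formula can be concentrated on much shorter trees. Let the graph be
connected, with $n$ nodes and Laplacian condition number $\kappa$. Its spanning
trees can be given coefficients, depending on the graph only, such that the
weighted geometric mean is exactly the logarithmic least squares solution for
every matrix, while the trees of diameter above $D=(2\kappa\log n)^C$ have total
coefficient at most $n^{-2}$. If all degrees are at least $D$, such trees are not
needed at all. The absolute constant $C$ is large, so the result is asymptotic.
It gives polylogarithmic mean diameter whenever $\kappa$ is polylogarithmic, and
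a power of $\kappa$ cannot be avoided. The same coefficients represent the
currents and effective resistances of the associated electric circuit.
\end{abstract}

\section{Introduction}

When the importance of criteria or the performance of alternatives is assessed
in pairs, two objects can be compared directly, or indirectly through a chain of
other objects. Every link of a chain adds its own error. This paper asks how long
the chains must be if the least squares weights are to be obtained by averaging
over spanning trees.

\subsection{Incomplete multiplicative and additive pairwise comparison matrices}

A multiplicative pairwise comparison matrix $\mathbf A=[a_{ij}]$ of size
$n\times n$ has positive elements with $a_{ji}=1/a_{ij}$, some of which may be
missing. Its elementwise logarithm $\mathbf B=[b_{ij}]$ is an additive pairwise
comparison matrix. The known elements above the diagonal are the edges of a
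simple graph $G=(V,E)$. Throughout the paper $G$ is connected and $n\ge2$. Its
degrees are denoted by $d_v$, and the largest one by $\Delta$.

\subsection{The (logarithmic) least squares problem}

The least squares (LS) solution $\mathbf y^{LS}$ is the unique optimum of
\[
\min\sum_{(i,j)\in E}(b_{ij}-y_i+y_j)^2\qquad\text{subject to}\qquad y_1=0,
\]
and the logarithmic least squares (LLS) weight vector is
$\mathbf w^{LLS}=\exp\mathbf y^{LS}$. The normal equations are
$(\mathbf{Ly})_i=\sum_{j:(i,j)\in E}b_{ij}$, where $\mathbf L$ is the Laplacian
matrix of $G$ \cite{BFR}.

\begin{definition}
Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ be the eigenvalues of
$\mathbf L$. The condition number of $G$ is $\kappa=\lambda_n/\lambda_2$.
\end{definition}

It equals $1$ for the complete graph and $\log_2n$ for the hypercube, and it is
bounded for regular expanders. We use the standard facts that
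$\lambda_n\ge\Delta$ and $\lambda_2\le2\min_vd_v$.

\subsection{Weighted means of weight vectors calculated from spanning trees}

A spanning tree $T$ determines a vector $\mathbf y^T$ by $y^T_1=0$ and
$y^T_i-y^T_j=b_{ij}$ for $(i,j)\in T$. Put $\mathbf w^T=\exp\mathbf y^T$.
Aggregating these vectors was proposed by Tsyganok \cite{Tsyganok} and by Siraj,
Mikhailov and Keane \cite{SMK}.

\begin{definition}
A tree formula for $G$ is a family of coefficients $\alpha_T\ge0$ with
$\sum_T\alpha_T=1$ such that $\sum_T\alpha_T\mathbf y^T=\mathbf y^{LS}$ for every
additive matrix with graph $G$.
\end{definition}

\begin{theorem}\label{all}
(Boz\'oki and Tsyganok \cite{BT}) Equal coefficients on all spanning trees give
a tree formula.
\end{theorem}

The complete case is due to Lundy, Siraj and Greco \cite{LSG}. In electrical
terms the theorem goes back to Kirchhoff \cite{Kirchhoff}, and it holds for
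multigraphs too \cite[Chapter 4]{LP}. In regression it is the unbiasedness of
volume sampling \cite{DW}.

A graph may have other tree formulas. For complete matrices, the row geometric
mean \cite{CW} is the tree formula with coefficient $1/n$ on each of the $n$
stars.

\begin{example}\label{petersen}
The Petersen graph has $2000$ spanning trees. The ten shortest path trees, one
from each root, give a tree formula with equal coefficients. Indeed, an edge
outside such a tree closes a pentagon, and its residual $b_{ij}-y_i^T+y_j^T$ is
the sum of the matrix elements around that pentagon. Each pentagon is closed by
each of its edges for exactly one root, the opposite node. When the residuals at
a node are added over the ten trees, every pentagon through that node occurs once
in each direction. The total is zero, so the mean satisfies the normal equations.
\end{example}

\subsection{The length of indirect comparisons}

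The diameter $\diam T$ is the number of judgements in the longest chain used by
$T$. Ordering the trees by diameter has been suggested as a way of economizing on
their enumeration \cite{KTSB}, whereas the sampling methods of \cite{GSL,TM} draw
trees uniformly. Uniform trees are long. Their typical diameter is of order
$\sqrt n$ for expanders of bounded degree and for hypercubes \cite{MNS}, and for
connected graphs of linear minimum degree \cite{ANS}.

Trees with short paths are studied in the theory of low-stretch spanning trees
\cite{EEST,Haj} and of oblivious routing \cite{Racke,ER}. Those results
approximate distances or optimal routings up to logarithmic or polylogarithmic
factors, and they do not yield an identity. A tree formula must satisfy
$(n-1)(|E|-n+1)$ linear equations exactly. The stars and Example \ref{petersen}
owe this to the special structure of their graphs. We know of no earlier result
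that gives exact formulas with short trees under a connectivity condition alone.

Section 2 proves that such formulas exist whenever $\kappa$ is at most a small
power of $n$, and derives a bound on the sampling error. Section 3 translates the
theorem to electric circuits, and shows that a small diameter of $G$ would not be
a sufficient assumption. Section 4 lists the limitations and some open problems.

\section{Main result: a weighted arithmetic (geometric) mean over spanning trees
of small mean diameter is (logarithmic) least squares optimal}

\begin{theorem}\label{mult}\textbf{(multiplicative)}
There is an absolute constant $C$ with the following property. Let $G$ be a
connected simple graph with $n\ge2$ nodes and condition number $\kappa$, and let
$D=(2\kappa\log n)^C$. There are coefficients $\alpha_T\ge0$ with sum $1$,
depending on $G$ only, such that
\[
w_i^{LLS}=\prod_T\left(w_i^T\right)^{\alpha_T},\qquad i=1,\dots,n,
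\]
for every multiplicative pairwise comparison matrix with graph $G$, and
\begin{equation}\label{short}
\sum_{T:\ \diam T>D}\alpha_T\le n^{-2}.
\end{equation}
If every degree is at least $D$, the sum in (\ref{short}) can be made zero.
\end{theorem}

Taking logarithms gives the equivalent form that we prove.

\begin{theorem}\label{add}\textbf{(additive)}
Under the same assumptions, $G$ has a tree formula satisfying (\ref{short}). If
every degree is at least $D$, it has a tree formula supported on trees of
diameter at most $D$.
\end{theorem}

The proof passes through multigraphs, which have no loops and whose parallel
edges carry separate comparisons. For a function $f$ on the nodes of a multigraph
$\Gamma$, let $\En(f)$ be the sum of $(f(x)-f(y))^2$ over the edges. The
\emph{relaxation time} of $\Gamma$ is the least $t$ such that
\[
\min_{a\in\mathbb R}\sum_xd_x(f(x)-a)^2\le t\,\En(f)\qquad\text{for all }f.
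\]
The relaxation time of $G$ is at most $\Delta/\lambda_2\le\kappa$.

\begin{theorem}\label{spread}
There is an absolute constant $C_0$ with the following property. Let $\Gamma$ be
a connected multigraph with between $2$ and $n$ nodes, at most $n^2$ edges, and
relaxation time at most $t$, where $t\ge1$. Let $\tau\ge C_0t\log n$ be an
integer. Suppose that every node $x$ is joined to any other single node by at
most $\tau^{-22}d_x$ edges. Then $\Gamma$ has a tree formula supported on trees
of diameter at most $3\tau^7$.
\end{theorem}

Theorem \ref{spread} is proved by constructing a short random tree with a small
bias. Every node is occasionally made a leaf, and its freedom to choose where to
attach outweighs that bias. For Theorem \ref{add}, we then keep most of a uniform
spanning tree of $G$, in such a way that the remaining choice is a spanning tree
of a multigraph covered by Theorem \ref{spread}.

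\subsection{Notation and tools}

All constants hidden by $O(\cdot)$ are absolute, and $C_0$ is chosen sufficiently
large in terms of them. In particular, $\tau$ is large.

Orient the edges arbitrarily. A function $g$ on the edges changes sign when an
edge is reversed. For a walk $\omega$, write $g(\omega)$ for the sum of $g$ along
$\omega$, and $|g|(\omega)$ for the sum of the absolute values. The function $g$
is a \emph{circulation} if its sum over the edges leaving any node is zero.

Let $(\nabla\mathbf y)_{(i,j)}=y_i-y_j$, and define the matrices $\mathbf P_T$
and $\mathbf\Pi$ by $\mathbf P_T\mathbf b=\nabla\mathbf y^T$ and
$\mathbf\Pi\mathbf b=\nabla\mathbf y^{LS}$. Row $(i,j)$ of $\mathbf P_T$ is the
signed indicator of the tree path $T[i,j]$. The matrix $\mathbf\Pi$ is the
orthogonal projection whose kernel consists of the circulations, and
$\mathbf P_T\mathbf\Pi=\mathbf\Pi$. The coefficients $\alpha_T$ form a tree
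formula if and only if $\sum_T\alpha_T\mathbf P_T=\mathbf\Pi$.

Given positive conductances, the \emph{random spanning tree} has probability
proportional to the product of the conductances of its edges. We use two
classical results about it.
\begin{itemize}
\item \emph{Wilson's algorithm} \cite{Wilson}. Start from any root and take the
nodes in any order. From each node run a walk that chooses edges in proportion to
their conductances, stop it on the tree built so far, and add its loop erasure.
The result is the random spanning tree.
\item \emph{The transfer current theorem} \cite{BP}. A set $A$ of edges of unit
conductance lies in the random spanning tree with probability equal to the
principal minor of $\nabla\mathbf L^+\nabla^\top$ indexed by $A$. Here
$\mathbf L^+$ is the pseudoinverse of the weighted Laplacian. By Fischer's
inequality, disjoint sets $A_i$ satisfy
$\Pr(\bigcup_iA_i\subseteq T)\le\prod_i\Pr(A_i\subseteq T)$.
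\end{itemize}

Let $\Omega$ be a set of nodes of $\Gamma$ such that every node has a neighbour
in $\Omega$. At each step, the \emph{$\Omega$-walk} stays put with probability
$1/2$, and otherwise jumps along a uniformly chosen edge leading into $\Omega$.
It may start outside $\Omega$. If $\Omega$ contains all nodes, it is the usual
lazy walk. Its positions are $x_0,x_1,\dots$, its steps are $e_1,e_2,\dots$, and
its transition matrix is $W$. Edge functions vanish on steps without a jump. Its
stationary distribution $\pi$ is proportional to the degrees in $\Gamma[\Omega]$.

Suppose that $\Gamma[\Omega]$ has relaxation time at most $2t$. Then, for all $x$
and all $y\in\Omega$,
\begin{equation}\label{mix}
\left|\frac{W^s(x,y)}{\pi(y)}-1\right|\le5n^2e^{-s/(4t)},
\qquad\text{which is at most }n^{-10}\text{ for }s\ge\tau.
\end{equation}
For $x\in\Omega$ this is the standard spectral bound \cite[Chapter 12]{LPW}, with
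$2n^2$ in place of $5n^2$. For $x\notin\Omega$, condition on the time $j$ of the
first jump, which has probability $2^{-j}$.

A walk \emph{revisits} if it jumps to a node at which it has been before.

\begin{lemma}\label{revisit}
Suppose that a jump of the $\Omega$-walk from any node lands on any given node
with probability at most $\theta'$. Then $W^j(x,y)\le\theta'$ for all $x\ne y$
and all $j$. If $\E|g(e_s)|\le A$ for all $s$, from a given starting node, then
\[
\E\big[\,|g(e_s)|;\ \text{the first $S$ steps revisit}\,\big]\le3\theta'S^2A,
\qquad1\le s\le S.
\]
\end{lemma}

\begin{proof}
For the first claim, condition on everything before the last jump. For the
second, let step $j$ be a jump to a node last visited at time $i<j$.

If $j>s$, this has conditional probability at most $S\theta'$ given the first
$j-1$ steps. If $j<s$, cut out steps $i+1,\dots,j$. From any node, the excursions
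of this length have total probability at most $\theta'$, so each pair $(i,j)$
contributes at most $\theta'A$. If $j=s$, reverse the excursion, which preserves
its probability. The edge $e_s$ becomes step $i+1$, and the subsequent return has
probability at most $\theta'$. Each $i$ again contributes at most $\theta'A$.
\end{proof}

\subsection{Proof of Theorem \ref{spread}}

Put
\[
\eta=\tau^{-2},\qquad\varepsilon=\tau^{-5},\qquad q=\tau^{-6},\qquad
\theta=\tau^{-22}.
\]
Every node has at least $1/\theta$ neighbours, so $n\ge\tau^{22}$.

\medskip\noindent\textbf{Separation.}
Suppose that $\mathbf\Pi$ is not in the convex hull of the matrices $\mathbf P_T$
with $\diam T\le3\tau^7$. Then there is a matrix $\mathbf\Lambda$ such that
\[
\Phi(T)=\sum_{e,f}\mathbf\Lambda(e,f)(\mathbf P_T-\mathbf\Pi)(e,f)>0
\]
for all these trees. Since
$\mathbf P_T-\mathbf\Pi=\mathbf P_T(\mathbf I-\mathbf\Pi)$, the number $\Phi(T)$
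is the sum, over the edges $(i,j)$, of row $(i,j)$ of
$\mathbf\Lambda(\mathbf I-\mathbf\Pi)$ evaluated along $T[i,j]$. These rows are
circulations. As signed indicators, $T[i,j]=T[i,r]-T[j,r]$ for every node $r$.
Collecting terms, we obtain circulations $g_v$, independent of $T$ and $r$, with
\begin{equation}\label{dual}
\Phi(T)=\sum_vg_v(T[v,r]).
\end{equation}
We construct a random rooted tree of diameter at most $3\tau^7$ for which every
term of (\ref{dual}) has nonpositive mean. This will be a contradiction.

\medskip\noindent\textbf{The random tree.}
Put each node into a set $U$ independently with probability $\eta$, and let
$\Omega$ be the complement. Let $d_x^U$ be the number of edges from $x$ into
$\Omega$. Call $U$ \emph{regular} if $|d^U_x-(1-\eta)d_x|\le\varepsilon d_x$ for
all $x$. By Hoeffding's inequality, this fails with probability at most
$2ne^{-2\varepsilon^2/\theta}=2ne^{-2\tau^{12}}$. Irregular outcomes are
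discarded.

For regular $U$, the relaxation time of $\Gamma[\Omega]$ is at most $2t$. Indeed,
take $f$ on $\Omega$ with $\sum d_xf(x)=0$ and extend it by zero. Its energy in
$\Gamma$ is at least $t^{-1}\sum d_xf(x)^2$, of which the edges to $U$ account
for at most $2\eta\sum d_xf(x)^2$. Thus (\ref{mix}) applies to the $\Omega$-walk,
and so does Lemma \ref{revisit} with $\theta'=2\theta$. From now on $W$ and $\pi$
refer to this walk.

Stop the $\Omega$-walk after an independent number $S\ge0$ of steps, where $S$
has probability $q(1-q)^S$. The distribution of its endpoint is
$K=q\sum_{S\ge0}(1-q)^SW^S$. By (\ref{mix}),
\begin{equation}\label{K}
K(x,r)\ge\pi(r)/2\qquad\text{for all }x\text{ and all }r\in\Omega.
\end{equation}
The tree is built in three steps.
\begin{enumerate}
\item Choose a root $r$ with distribution $\pi$, and put $h=K(\cdot,r)$.
\item Take the random spanning tree of $\Gamma[\Omega]$ with conductance
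$h(x)h(y)$ on each edge $(x,y)$.
\item For each $v\in U$, independently choose two edges $(v,y)$ into $\Omega$,
each with probability proportional to $h(y)$. With the tree of step 2, they give
two candidate paths from $v$ to $r$. Attach $v$ as a leaf by the edge whose path
has the smaller $g_v$-sum.
\end{enumerate}
Step 2 uses the Doob transform of a killed walk; see \cite{Rey} for its relation
to spanning trees. The stopped walk, conditioned to end at $r$, jumps from
$x\ne r$ along an edge $(x,y)$ with probability proportional to $h(y)$. Wilson's
algorithm therefore gives the following description, for any fixed $v$.

The path of $v$ (the first candidate, if $v\in U$) is the loop erasure, up to the
first visit to $r$, of a conditioned walk $\omega$ from $v$. If $v\in U$, the
second candidate is obtained from an independent conditioned walk $\omega'$ from
$v$. That walk is stopped when it first hits the first candidate in $\Omega$, its
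loops are erased, and the first candidate is then followed to $r$.

After averaging over $r$, the law of $\omega$ has density
\[
\rho(r)=\pi(r)/K(v,r)\le2
\]
with respect to the unconditioned stopped walk, where $r$ is the endpoint. Set
$\rho=0$ outside $\Omega$. The Cauchy--Schwarz inequality gives
$\sum_r\pi(r)\rho(r)\ge1$, and hence $\sum_r\pi(r)\rho(r)^2\ge1$.

\medskip\noindent\textbf{The effect of removing $U$.}
Fix $v$ and write $g=g_v$. Let $\E^0$ refer to the lazy walk on $\Gamma$ and
$\E^U$ to the $\Omega$-walk, both started at $v$ unless a subscript is shown. Put
\[
N=\max_{1\le s\le\tau+1}\E^0|g(e_s)|.
\]
Applying (\ref{mix}) to $\Gamma$ gives
\begin{equation}\label{N}
\E^0|g(e_s)|\le2N\quad\text{for all }s,\qquad\sum_e|g(e)|\le4n^2N.
\end{equation}
The restriction of $g$ to $\Gamma[\Omega]$ need not be a circulation, so we
correct it. Define
\[
\delta(x)=\E^U_xg(e_1),\qquad\varphi=\sum_{i\ge0}W^i\delta,\qquad
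\tg(e)=g(e)-\varphi(x)+\varphi(y)\quad\text{for }e=(x,y).
\]
By antisymmetry, $\delta$ has $\pi$-mean zero. Thus the series converges,
$\varphi$ has $\pi$-mean zero, and $\varphi=\delta+W\varphi$. Consequently
$\E_x^U\tg(e_1)=0$ for every $x$. Every path from $v$ to $r$ has $g$-sum equal to
its $\tg$-sum plus $\varphi(v)-\varphi(r)$.

Write $\langle Y\rangle$ for the mean over $U$ of
$Y\mathbf 1_{\{U\text{ regular}\}}$. Write $\langle Y\rangle_v$ for the same mean
conditional on $v\in U$.

\begin{lemma}\label{anneal}
\begin{enumerate}
\item[(a)] For regular $U$ we have $\max|\tg|=O(\tau n^2N)$, and
$\E^U|\tg(e_s)|=O(\tau N)$ for all $s$.
\item[(b)] $\langle\varphi(v)\rangle=O(\tau^{-3}N)$.
\item[(c)] $\big\langle\max_{j\le\tau+1}\E^U|\tg(e_j)|\big\rangle_v\ge N/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider a walk from $v$ with at most $3\tau$ steps, of which $k$ are jumps. Let
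$R$ be the ratio of its probabilities under the $\Omega$-walk and the lazy walk.
For regular $U$, the ratio is zero if a jump enters $U$, and it is
$(1-\eta)^{-k}(1+O(\varepsilon\tau))$ otherwise. In particular $R\le2$. If the
walk does not revisit, its jumps enter $k$ distinct nodes other than $v$, so
\begin{equation}\label{R}
\langle R\rangle=1+O(\varepsilon\tau),\qquad
\langle R\rangle_v=1+O(\varepsilon\tau).
\end{equation}
By (\ref{mix}) and (\ref{N}), uniformly over the nodes,
\begin{equation}\label{phi}
\varphi=\sum_{i=0}^{\tau-1}W^i\delta+O(N/n).
\end{equation}

(a) We have $\E^U|g(e_s)|=O(N)$ for all $s$. For $s\le3\tau$ this follows from
$R\le2$. For larger $s$ it follows from (\ref{mix}), as $\Gamma[\Omega]$ contains
at least half of the edges. Since $\E^U|\delta(x_i)|\le\E^U|g(e_{i+1})|$,
equation (\ref{phi}) gives $\E^U|\varphi(x_s)|=O(\tau N)$. It also gives
$\max|\varphi|=O(\tau n^2N)$. Both claims follow.

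(b) Let $\omega$ have $\tau$ steps. By (\ref{phi}),
$\langle\varphi(v)\rangle=\E^0[\langle R\rangle g(\omega)]+O(N/n)$. Since $g$ is
a circulation, $\E^0g(\omega)=0$. By (\ref{R}) and Lemma \ref{revisit}, replacing
$\langle R\rangle$ by $1$ causes an error
$O(\varepsilon\tau^2N+\theta\tau^3N)=O(\tau^{-3}N)$.

(c) Let $j\le\tau+1$ attain the maximum defining $N$. By (\ref{R}) and Lemma
\ref{revisit}, $\langle\E^U|g(e_j)|\rangle_v\ge N/2$. Since $g$ is a circulation,
$\delta(x)$ is minus the sum of $g$ over the edges from $x$ to $U$, divided by
$2d_x^U$. Hence, for $i\le2\tau$,
\[
\E^U|\delta(x_i)|\le4\,\E^0\big[\,|g(e_{i+1})|;\ x_{i+1}\in U\big].
\]
Given $v\in U$, every other node lies in $U$ with probability $\eta$, and a jump
into $v$ is a revisit. Therefore
$\langle\E^U|\delta(x_i)|\rangle_v=O((\eta+\theta\tau^2)N)$. By (\ref{phi}),
$\langle\E^U|\varphi(x_s)|\rangle_v=O(N/\tau)$ for $s\le\tau+1$. Finally,
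$|\tg(e_j)|\ge|g(e_j)|-|\varphi(x_{j-1})|-|\varphi(x_j)|$.
\end{proof}

\noindent\textbf{The bias and the gain.}
Fix a regular $U$. Let $X$ be the $\tg$-sum of the path obtained from $\omega$.
For $v\in U$, let $X'$ be the $\tg$-sum of the second candidate.

\begin{lemma}\label{gain}
We have $\E[X\mid U]=O(\tau^{-3}N)$. There is an absolute constant $c>0$ such
that, if $v\in U$,
\[
\E\big[\,|X-X'|\mid U\big]\ge c\max_{j\le\tau+1}\E^U|\tg(e_j)|-O(\tau^{-3}N).
\]
\end{lemma}

\begin{proof}
We first show that long walks are almost unbiased even when their endpoint is
prescribed. For every starting node $x$ and every $S>2\tau$,
\begin{equation}\label{bridge}
\sum_{r\in\Omega}\Big|\E^U_x\Big[\sum_{s=1}^S\tg(e_s);\ x_S=r\Big]\Big|
=O(Sn^{-7}N).
\end{equation}
The contribution of step $s$ to the expectation is
\[
\sum_z\ \sum_{e=(z,y),\ y\in\Omega}
W^{s-1}(x,z)\,\frac{\tg(e)}{2d_z^U}\,W^{S-s}(y,r).
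\]
If $S-s\ge\tau$, replace the last factor by $\pi(r)$. The sum then vanishes,
because $\tg$ has mean zero at $z$. Otherwise $s-1\ge\tau$, and we replace the
first factor by $\pi(z)$. The sum vanishes again, because $\pi(z)/d_z^U$ is
constant on $\Omega$ and $\tg$ is a circulation on $\Gamma[\Omega]$. Either
replacement has error $O(n^{-10}\max|\tg|)$ after summation over $r$. This proves
(\ref{bridge}).

The path obtained from $\omega$ consists of some of its jumps, and of all of them
if $\omega$ does not revisit. Thus
\begin{equation}\label{X}
|X-\tg(\omega)|\le|\tg|(\omega)\mathbf 1_{\{\omega\text{ revisits}\}}.
\end{equation}
By Lemmas \ref{revisit} and \ref{anneal}(a), and since $\rho\le2$, the right hand
side has mean $O(\theta q^{-3}\tau N)=O(\tau^{-3}N)$. In the mean of
$\tg(\omega)$, the durations $S\le2\tau$ contribute
$O(q\tau^2\cdot\tau N)=O(\tau^{-3}N)$. The other durations contribute $O(N/n)$ by
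(\ref{bridge}). This proves the first claim.

Now let $v\in U$. Say that $\omega$ and $\omega'$ \emph{meet} if they share a
node other than $v$ and $r$. The description by Wilson's algorithm gives
\begin{equation}\label{Xprime}
|X'-\tg(\omega')|\le|\tg|(\omega')\mathbf 1_{\{\omega'\text{ revisits}\}}
+\big(|\tg|(\omega)+|\tg|(\omega')\big)\mathbf 1_{\{\text{meet}\}}.
\end{equation}
Let $p(\omega)$ be the probability of a walk of given length under the
$\Omega$-walk. The joint law of $(\omega,\omega')$, restricted to durations $S$
and $S'$, is $q^2(1-q)^{S+S'}\mu$, where
\[
\mu(\omega,\omega')=\rho(r)^2p(\omega)p(\omega')/\pi(r)
\]
on pairs with a common endpoint $r\in\Omega$. The factors $q^2(1-q)^{S+S'}$ with
$4\tau\le S,S'\le1/q$ add up to at least a positive absolute constant. It
therefore suffices to prove the lower bound for $\int|X-X'|\,d\mu$, for each such
$S$ and $S'$.

By (\ref{mix}), the first marginal of $\mu$ lies between
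$\frac12\rho(r)^2p(\omega)$ and $8p(\omega)$, and likewise for the second. For
$z\notin\{v,r\}$, the walks $\omega'$ that visit $z$ and end at $r$ have total
probability at most
\[
\sum_{s=1}^{S'}W^s(v,z)W^{S'-s}(z,r)\le4\theta S'\pi(r).
\]
Indeed, if $S'-s\ge\tau$, the two factors are at most $2\theta$ and $2\pi(r)$.
Otherwise $s\ge\tau$, and their product is at most
$2\pi(z)W^{S'-s}(z,r)=2\pi(r)W^{S'-s}(r,z)\le4\theta\pi(r)$.

Sum this bound over the nodes $z$ of $\omega$, and argue symmetrically for
$\omega'$. Together with Lemma \ref{revisit}, this shows that the right hand
sides of (\ref{X}) and (\ref{Xprime}) have $\mu$-integral
$O(\theta q^{-3}\tau N)=O(\tau^{-3}N)$.

Put $M_j=\sum_{s\le j}\tg(e_s)$. Summing over $\omega'$ inside the absolute value
and using (\ref{bridge}), we get
\[
\int|\tg(\omega)-\tg(\omega')|\,d\mu
\ge\tfrac12\,\E^U\big[\rho(x_S)^2|M_S|\big]-O(N/n).
\]
Condition on the first $j$ steps, where $0\le j\le\tau+1$, so that $S-j>2\tau$.
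The conditional mean of $\rho(x_S)^2$ is at least $1/2$ by (\ref{mix}). That of
$\rho(x_S)^2(M_S-M_j)$ is $O(N/n)$ by (\ref{bridge}). Hence
\[
\E^U\big[\rho(x_S)^2|M_S|\big]\ge\tfrac12\,\E^U|M_j|-O(N/n).
\]
The inequality $|\tg(e_j)|\le|M_j|+|M_{j-1}|$ completes the proof.
\end{proof}

We now finish the proof of Theorem \ref{spread}. The two candidates have the same
distribution, and $\min(X,X')=\frac12(X+X'-|X-X'|)$. Since $\varphi(r)$ has mean
zero,
\[
\E\big[g(T[v,r])\mid U\big]=\varphi(v)+\E[X\mid U]
-\tfrac12\mathbf 1_{\{v\in U\}}\E\big[\,|X-X'|\mid U\big].
\]
By Lemmas \ref{anneal} and \ref{gain},
\begin{equation}\label{final}
\big\langle\E[g(T[v,r])\mid U]\big\rangle\le O(\tau^{-3}N)-\frac c8\,\tau^{-2}N.
\end{equation}
By (\ref{K}), a node of $\Omega$ has distance more than $\tau^7$ from the root
with probability at most $2(1-q)^{\tau^7}\le2e^{-\tau}$. Thus $\diam T>3\tau^7$
has probability at most $2ne^{-\tau}$. By (\ref{N}), discarding these outcomes as
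well changes the left hand side of (\ref{final}) by $O(N/n)$, so it remains
nonpositive. This holds for every $v$, and the retained outcomes have positive
probability. By (\ref{dual}), one of them has $\Phi(T)\le0$, a contradiction.
\qed

\subsection{Proof of Theorem \ref{add}}

Put $t=2\kappa$ and $\tau=\lceil C_0t\log n\rceil$. Every fixed power of $\tau$
is at most $D$ if $C$ is large enough. If all degrees are at least $\tau^{22}$,
Theorem \ref{spread} applies to $G$ itself. This proves the second statement of
Theorem \ref{add}. Otherwise
\[
\Delta\le\kappa\lambda_2\le2\kappa\tau^{22}\le\tau^{23},
\]
which we assume from now on. Define
\begin{gather*}
\chi(k)=\tau^{25}k^2,\qquad\nu(k)=6\tau\chi(k)^2,\\
\beta=4\tau^{23}\nu(4\tau),\qquad\sigma=\tau^{23}\beta,\qquad
p=\frac1{\tau^{23}\nu(\sigma)^2},\qquad\ell=\frac{2\tau(2\sigma+1)}p.
\end{gather*}
The numbers $\beta,\sigma,1/p,\ell$ are integers bounded by fixed powers of
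$\tau$. We may assume that $n$ exceeds any prescribed fixed power of $\tau$.
Otherwise $n\le D$, and Theorem \ref{all} suffices.

Let $T$ be a uniform spanning tree of $G$. The first estimate compares it with a
killed forest, as in Peres and Revelle \cite{PR}.

\begin{lemma}\label{twopoint}
For all nodes $u,v$ and all integers $k\ge1$,
\[
\sum_z\Pr(\dist_T(u,z)\le k)\le25\Delta\kappa^2k^2\le\chi(k),\qquad
\Pr(\tau\le\dist_T(u,v)\le k)\le\frac{2\chi(k)}n.
\]
\end{lemma}

\begin{proof}
Put $a=1/(\kappa k)$. Join a new node to every $x$ by an edge of conductance
$ad_x$, and let $T^+$ be the random spanning tree of the enlarged network. For a
vector $\mathbf z$ with zero sum,
\begin{align*}
\mathbf z^\top(\mathbf L+a\operatorname{diag}(d_x))^{-1}\mathbf z
&=\max_f\Big(2\mathbf z^\top f-\En(f)-a\sum_xd_xf(x)^2\Big)\\
&\ge\max_f\big(2\mathbf z^\top f-(1+a\kappa)\En(f)\big)
=\frac{\mathbf z^\top\mathbf L^+\mathbf z}{1+1/k}.
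\end{align*}
The inequality holds because a constant may be added to $f$, and the relaxation
time is at most $\kappa$. By the transfer current theorem,
$\Pr(A\subseteq T)\le e\Pr(A\subseteq T^+)$ for every set $A$ of at most $k$
edges of $G$. We sum this over the paths from $u$ to $v$.

Generate $T^+$ by Wilson's algorithm, rooted at the new node and started from $u$
and then $v$. The walks may be taken to be lazy walks on $G$, with transition
matrix $W$, killed at each step with probability $a'=a/(2+a)\ge a/3$. Suppose
that $T^+$ contains a path of $G$ from $u$ to $v$ with at least $s_0$ edges. Then
the two independent walks occupy a common node at times $i,j$ with $i+j\ge s_0$.
By reversibility, this has probability at most
\[
\sum_{i+j\ge s_0}(1-a')^{i+j}\sum_xW^i(u,x)W^j(v,x)
\le\frac\Delta{d_v}\sum_{s\ge s_0}(s+1)(1-a')^sW^s(u,v).
\]
Note that $\sum_{s\ge0}(s+1)(1-a')^s\le9\kappa^2k^2$. For the first claim, take
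$s_0=0$ and sum over $v$. For the second, take $s_0=\tau$ and use
$W^s(u,v)\le2d_v/n$, which follows from (\ref{mix}).
\end{proof}

Let $B(v,k)$ be the ball of radius $k$ around $v$ in $T$. The next proof uses the
tree-graph method of Aizenman and Newman \cite{AN}.

\begin{lemma}\label{contacts}
With probability at least $1-n^{-2}/2$, both of the following hold.
\begin{enumerate}
\item[(i)] $|B(v,k)|\le\nu(k)$ for all $v$ and all $k\ge1$.
\item[(ii)] Any two node-disjoint subtrees of $T$ of diameter at most $\ell$ are
joined by at most $\beta$ edges of $G$.
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{skeleton} is a tree with labelled leaves whose inner nodes have degree
three. There are at most $(2j)^j$ skeletons with $j+1$ leaves, and each has
$2j-1$ edges. The subtree of $T$ spanned by any $j+1$ nodes, not necessarily
distinct, is the image of such a skeleton. Its edges are mapped to edge-disjoint
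paths, possibly of length zero. Once the images of the skeleton's nodes are
fixed, Fischer's inequality bounds the probability of this event by the product
of the probabilities for the individual paths.

Apply this to $v$ and $\tau$ nodes of $B(v,k)$. All the paths have length at most
$k$. Summing outwards from $v$ by Lemma \ref{twopoint} gives
$\E|B(v,k)|^\tau\le(2\tau\chi(k)^2)^\tau$. Only $k\le n$ matters, so (i) fails
with probability at most $n^23^{-\tau}$.

Suppose that (i) holds and that subtrees $A_1,A_2$ violate (ii). The joining
edges have more than $4\nu(4\tau)$ distinct endpoints in $A_1$. We can therefore
choose five of these edges whose endpoints in $A_1$ are at pairwise distance more
than $4\tau$. Their endpoints give two skeletons, one in each subtree, each with
five leaves and seven edges.

Call an edge of the first skeleton \emph{long} if its path has length at least
$\tau$. Two leaves are joined by at most four skeleton edges, so they are
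separated by a long one. Hence four long edges can be removed so that each of the
five remaining components contains exactly one leaf.

We bound the expected number of such configurations. Placing the second skeleton
contributes $n\chi(\ell)^7$. The five joining edges contribute $\Delta^5$, and
they fix the leaves of the first skeleton. Its three retained edges contribute
$\chi(\ell)^3$ and fix all its other nodes. Each of the four removed edges then
contributes at most $2\chi(\ell)/n$. There are only $O(1)$ choices of shapes, so
the total is $O(\Delta^5\chi(\ell)^{14}n^{-3})$. This is at most $n^{-2}/4$,
because $n$ exceeds a sufficiently large fixed power of $\tau$.
\end{proof}

\noindent\textbf{The part of the tree that is kept.}
Mark each edge of $T$ independently with probability $p$, and let $F_1$ be the
forest of unmarked edges. Given $F_1$, the tree $T$ is uniform among the spanning
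trees containing $F_1$, since the marking has the same probability for all of
them.

Call a component of $F_1$ \emph{small} if it has fewer than $\sigma$ nodes, and
\emph{large} otherwise. Let $Z$ be the union of the small components. Reveal
which edges incident to $Z$ belong to $T$, and add those to $F_1$ to obtain a
forest $F$. Form $\Gamma$ from $G$ by contracting $F$, deleting the other edges
incident to $Z$, and removing loops. Given $F_1$ and $F$, the set
$T'=T\setminus F$ is a uniform spanning tree of $\Gamma$.

\begin{lemma}\label{minor}
With probability at least $1-n^{-2}$, all components of $F$ have diameter at most
$\ell$, and $\Gamma$ satisfies the assumptions of Theorem \ref{spread} with the
present $n$, $t$ and $\tau$.
\end{lemma}

\begin{proof}
Fix $T$ satisfying Lemma \ref{contacts}. Divide a path of $\ell$ edges of $T$
into $2\tau/p$ blocks of $2\sigma+1$ edges. With probability at least $p/2$, the
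middle edge of a given block is its only marked edge. Both ends of that edge then
lie in large components, so the edge is not in $F$. Except with probability
$n^2e^{-\tau}$, therefore, all components of $F$ have diameter at most $\ell$.

Next fix $v$. A small component adjacent in $G$ to $B(v,\sigma)$ is bounded by a
marked edge inside $B(u,\sigma)$, for some neighbour $u$ of $B(v,\sigma)$. These
balls contain at most $\Delta\nu(\sigma)^2\le1/p$ tree edges altogether. The
probability that at least $\tau/2$ of them are marked is at most
$1/\lceil\tau/2\rceil!\le e^{-\tau}$. A marked edge bounds only two components.
Hence, except with probability $ne^{-\tau}$, every ball $B(v,\sigma)$ is adjacent
to at most $\tau$ small components.

The exceptional probabilities, including that of Lemma \ref{contacts}, add up to
at most $n^{-2}$. Assume that none of these exceptions occurs.

In a large component $H$, take a maximal set of nodes at pairwise distance more
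than $\sigma$. Their balls of radius $\sigma/2$ within $H$ are disjoint, and each
has at least $\sigma/2$ nodes. Thus at most $2|H|/\sigma$ balls of radius
$\sigma$ cover $H$. By Lemma \ref{contacts}(ii), the number of edges from $H$ to
$Z$ is at most
\begin{equation}\label{lost}
2\tau\beta|H|/\sigma=2\tau^{-22}|H|\le\lambda_2|H|/2,
\end{equation}
where we used $\lambda_2\ge1/\kappa$.

Every component of $F$ has at most $\nu(\ell)<n$ nodes, so $\Gamma$ has at least
two nodes. For a node $x$ of $\Gamma$, let $m_x$ be the number of nodes outside
$Z$ in the corresponding component. That component is incident to an edge of
$T'$, whose ends lie in large components. Hence $m_x\ge\sigma$.

Take $f$ on $\Gamma$ with $\sum m_xf(x)=0$. Lift it to $V\setminus Z$ and extend
it by zero on $Z$. Its energy in $G$ is at least $\lambda_2\sum m_xf(x)^2$. By
(\ref{lost}), the edges to $Z$ account for at most half of this lower bound.
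Therefore
\begin{equation}\label{gap}
\En_\Gamma(f)\ge\frac{\lambda_2}2\sum_xm_xf(x)^2.
\end{equation}
The degree of $x$ in $\Gamma$ is at most $\Delta m_x$, so the relaxation time is
at most $2\Delta/\lambda_2\le t$. Applying (\ref{gap}) to the centred indicator
of $x$ shows that this degree is at least
$\lambda_2\sigma/4\ge\tau^{22}\beta$. By Lemma \ref{contacts}(ii), any two nodes
of $\Gamma$ are joined by at most $\beta$ edges.
\end{proof}

The conclusion of Lemma \ref{minor} is a property of $F_1$ and $F$ alone. When it
holds, replace $T'$ by a random tree drawn according to the tree formula of
Theorem \ref{spread}. Otherwise keep $T'$. Let $\alpha_T$ be the resulting
distribution of $F\cup T'$. With probability at least $1-n^{-2}$, its diameter is
at most $(3\tau^7+1)(\ell+1)\le D$.

It remains to check that the mean has not changed. For given data $\mathbf b$,
choose $\mathbf z$ with $\nabla\mathbf z=\mathbf b$ on $F$. Up to an additive
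constant, $\mathbf y^{F\cup T'}$ is $\mathbf z$ plus the lift of the vector that
$T'$ determines in $\Gamma$ from the data $\mathbf b-\nabla\mathbf z$. Its
conditional mean is therefore the same for every tree formula of $\Gamma$,
including the uniform one. Theorem \ref{all} now gives
$\sum_T\alpha_T\mathbf y^T=\mathbf y^{LS}$. This proves Theorems \ref{add} and
\ref{mult}. \qed

\medskip
\textbf{Remark.} The form of the bound cannot be improved, apart from the
exponents. Every spanning tree of the cycle has diameter $n-1\ge\sqrt\kappa$. For
expanders of bounded degree, $\kappa$ is bounded and every spanning tree has
diameter at least a constant times $\log n$.

\begin{corollary}\label{sample}
Let $G$, $D$ and $\alpha_T$ be as in Theorem \ref{mult}. Suppose that some vector
$\mathbf y$ satisfies $|b_{ij}-y_i+y_j|\le\xi$ for all known elements. Let
$\bar{\mathbf y}$ be the mean of $\mathbf y^T$ over $k$ trees drawn independently
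with probabilities $\alpha_T$. Then $\E\bar{\mathbf y}=\mathbf y^{LS}$ and, for
all $i,j$,
\[
\operatorname{Var}(\bar y_i-\bar y_j)\le\xi^2(D^2+1)/k.
\]
\end{corollary}

\begin{proof}
The difference $y_i^T-y_j^T$ is within $\xi\diam T$ of $y_i-y_j$, and
$\E(\diam T)^2\le D^2+1$ by (\ref{short}).
\end{proof}

\begin{example}
Let $\Delta$ and $\kappa$ be bounded, and let the errors $b_{ij}-y_i+y_j$ be
$\pm\xi$ with independent random signs. For a uniform tree, the variance of
$y_i^T-y_j^T$, averaged over the signs, is $\xi^2(\E\dist_T(i,j)-R_{ij})$. Here
$R_{ij}\le2/\lambda_2$ is the effective resistance. By Lemma \ref{twopoint}, the
average of $\E\dist_T(i,j)$ over all pairs is at least a constant times
$\sqrt n$. Uniform sampling thus needs at least order $\sqrt n$ trees to bring
all variances down to $\xi^2$. By Corollary \ref{sample}, a polylogarithmic
number suffices with the coefficients $\alpha_T$, for every choice of the signs.
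\end{example}

\section{Electric circuits and currents}

Place a unit resistor on each edge of $G$. Row $(i,j)$ of $\mathbf\Pi$ is then
the current produced by sending one unit from $i$ to $j$. In a circuit consisting
of a single tree, the same unit flows along $T[i,j]$.

\begin{corollary}\label{current}
Every connected simple graph with $n\ge2$ nodes has a random spanning tree $T$
with the following properties, where $D=(2\kappa\log n)^C$.
\begin{enumerate}
\item[(a)] For all $u,v$, the mean signed indicator of $T[u,v]$ is the unit
current from $u$ to $v$.
\item[(b)] Every edge belongs to $T$ with probability equal to its effective
resistance.
\item[(c)] $\diam T\le D$ with probability at least $1-n^{-2}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take the tree formula of Theorem \ref{add}. For (a), add the rows of
$\E\mathbf P_T=\mathbf\Pi$ along any path from $u$ to $v$. For (b), compare the
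diagonal elements.
\end{proof}

Property (a) holds for every tree formula. The mean length of $T[u,v]$ is
therefore always at least the sum of the absolute currents. This sum also governs
electric routing \cite{KM}. It shows that the diameter of $G$ cannot take the
place of $\kappa$.

\begin{example}
Arrange $\ell\ge3$ cliques of size $k=2\ell^2$ in a row, and join consecutive
cliques completely. Add a hub adjacent to one node of each clique. The graph has
$n=2\ell^3+1$ nodes and diameter at most $4$.

Take $u$ in the first clique and $v$ in the last. They are joined by $k$
edge-disjoint paths of length $\ell-1$, so their effective resistance is at most
$\ell/k$. No edge carries more current than this. The $\ell$ edges of the hub
thus carry at most $1/2$ in total, and at least $1/2$ passes between any two
consecutive cliques. Hence every tree formula has
$\E\dist_T(u,v)\ge(\ell-1)/2$, which is of order $n^{1/3}$.
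\end{example}

\section{Conclusions}

For complete matrices, the row geometric mean obtains the least squares weights
from chains of at most two judgements. Theorem \ref{mult} gives an exact
counterpart for incomplete matrices. Chains of length polynomial in $\kappa$ and
$\log n$ suffice, apart from trees of total coefficient at most $n^{-2}$. No
symmetry is assumed, and the same coefficients serve every matrix with the given
graph. On expanders, the long chains of a uniform spanning tree are thus not
required by least squares optimality.

The result has three limitations. The exponent produced by the proof is very
large, so the bound is not informative for matrices of everyday size. The
coefficients come from a separation argument, and no fast way of computing them
is claimed. Finally, the theorem adds nothing to Theorem \ref{all} when $\kappa$
is a large power of $n$, as it is for grids and for graphs with very unequal
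degrees.

It remains open whether the exceptional trees in (\ref{short}) can always be
removed, and whether diameter $O(\log n)$ suffices for expanders. A broader
question is whether every connected graph has a tree formula in which the mean
tree distance between the ends of a known comparison, averaged over the
comparisons, is polylogarithmic in $n$. Theorem \ref{add} answers it in the
affirmative when $\kappa$ is polylogarithmic.

\end{document}
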